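\documentclass[aps,prb,reprint,amsmath,amssymb,longbibliography]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\law}{\mathrm{law}}

\begin{document}

\title{Networks of limited capacity learn only class centroids from heavily corrupted inputs,\\ however they are trained}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A perturbative calculation at infinite width predicts that networks trained on heavily corrupted inputs classify clean test points by their overlaps with the class centroids. It has been suggested that this behavior survives finite width, feature learning, and changes of loss. We prove that the reduction to centroids holds for every training procedure, and we determine its range. Consider $N$ examples of dimension $d$, with signal strength $\eps$ in Gaussian noise, and a trained model that retains at most $P$ nats of information. For every order $k\ge2$ we identify one explicit parameter $\Lambda_k(N,d,\eps,P)$ that decides, up to logarithmic factors, whether $k$-th moments of the clean data can influence the model. When $\Lambda_2$ is small, a multi-layer perceptron (MLP) has nearly the same distribution of trained weights as if each clean image had been replaced by its class centroid. This holds for every bounded dataset, and it can persist at sample sizes polynomially larger than those at which covariances become statistically detectable. Explicit learners attain the threshold at every order. We also derive the decision rule. Throughout the crossover from chance to useful accuracy, the output of any MLP trained by stochastic gradient descent is a dataset-independent randomized function of the noisy centroid scores, and its linear response is a multiple of the centroid score.
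\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Neural networks can learn from examples that are almost entirely noise. Tahmassebpur, Bhuiyan, Kim, and Lesser~\cite{source} trained multi-layer perceptrons (MLPs) on correctly labeled but severely corrupted images, and found high accuracy on clean ones. They explained this by expanding the neural tangent kernel (NTK)~\cite{jacot} about pure noise. At first order in the signal strength, an infinitely wide network scores each class by the overlap of the test point with the class mean, or \emph{centroid}. Because finite networks behaved in the same way, they proposed that the mechanism is universal beyond the kernel limit. They also noted that their expansion need not be uniform in the sample size, and asked what is learned at higher orders.

Several lines of work bear on these questions. High-dimensional kernel regression is understood in detail~\cite{ghorbani,misiakiewicz}, but that theory does not describe feature learning. Moment matching identifies what can be extracted from very noisy samples by a procedure with unlimited resources~\cite{bandeira,wu}. It does not say what a model of a given size can use. Lower bounds on the information that a trained model must retain are known for specific cluster-identification problems~\cite{brown,feldman}. The closest of these, Ref.~\cite{feldman}, gives a tight trade-off of order $d/N$ for a single Gaussian cluster, where only the mean is unknown. Other lower bounds restrict the memory or communication available \emph{during} learning~\cite{dagan,dudeja}. We know of no result that says, for a general dataset, which statistics of the clean data an arbitrarily trained network can depend on.

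In this paper, we answer that question for heavy corruption. We place no restriction on the computation performed during training, and we bound only the information in the final model. Our main result is a \emph{capacity law}: for each $k\ge2$, one explicit function of sample size, dimension, signal strength, and capacity determines whether $k$-th moments are usable. The law is nonasymptotic, it holds for all bounded data, and it is sharp up to logarithmic factors. For $k=2$ it gives the range in which every MLP depends on the clean data through the centroids alone.

We then combine the law with the symmetries of gradient training~\cite{ng,li,abbe} to obtain the decision rule. This recovers the signal-to-noise scaling and the linear centroid response of Ref.~\cite{source} for every width, depth, activation, loss, and training time. As in that work, the sign of the response is not fixed in general.

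Section~\ref{sec:setup} defines the corruption model and the class of learners. Section~\ref{sec:analytics} states the results and explains their origin, and Sec.~\ref{sec:discussion} discusses their scope. Complete proofs are in the Appendices.

\section{Corruption model and learners}\label{sec:setup}

\subsection{Data and corruption}

A \emph{dataset} $D=(D_1,\dots,D_C)$ is a list of probability distributions on $[-1,1]^d$, one per class, with $d\ge3$. We assume nothing else about them. The labels $y_1,\dots,y_N$ are fixed, with $n=N/C$ examples in each class. Clean images $x_\alpha\sim D_{y_\alpha}$ are drawn independently, and the learner receives
\begin{equation}\label{eq:noise}
 z_\alpha=\eps\,x_\alpha+\xi_\alpha,\qquad \xi_\alpha\sim\mathcal N(0,\mathbf I_d).
\end{equation}
This is the additive model of Ref.~\cite{source} divided by the corruption level $p$, so that $\eps=(1-p)/p$. We write $X$, $Z$, and $\xi$ for the corresponding $N\times d$ matrices. Other noise models and fixed training sets are treated in Sec.~\ref{sec:other}.

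Three derived parameters appear throughout:
\begin{equation}
 \theta=\eps^2d,\quad q=\min\{1,N\eps^2\},\quad \ell=\log(3Nd).
\end{equation}
Here $\theta$ is the signal-to-noise ratio of one example, and $q$ is that of one pixel of an empirical centroid, capped at one. By heavy corruption we mean $\theta\le1$, which we assume from now on. The letters $K$ and $c$ denote positive constants that depend at most on the order $k$ and may change from line to line.

\subsection{Learners and their capacity}

A \emph{learner} is any randomized map from $Z$ to a model $M$. It has \emph{capacity} $P$ if there is a fixed distribution $Q$ on models such that
\begin{equation}\label{eq:capacity}
 \E_\xi\,\KL\bigl(\law(M\,|\,Z=\eps X+\xi)\,\big\|\,Q\bigr)\le P
\end{equation}
for every $X\in[-1,1]^{N\times d}$. The following examples show that capacity can be much smaller than the parameter count.

(i) A network with $m$ weights stored at $b$ bits each has capacity $mb\log2$, however it is trained. Take $Q$ uniform.

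(ii) Suppose $M$ is sampled from the Gibbs posterior of a nonnegative total loss at inverse temperature $\beta$, with prior $Q$. The Gibbs variational principle gives $P\le\beta N\mathcal E_0$, where $\mathcal E_0$ bounds the mean loss per example of an untrained network. For standard priors $\mathcal E_0$ does not grow with the width, so $P=O(\beta N)$.

(iii) Suppose training consists of $T$ updates of norm at most $G$, each followed by Gaussian noise of variance $v$ on every weight. Comparison with the walk that has no updates gives $P\le TG^2/2v$~\cite{pensia}.

\subsection{Comparing two datasets}

For $s\in\{\pm1\}^d$, let $sD$ be the dataset obtained by multiplying pixel $i$ of every image by $s_i$. We measure how well a learner separates two datasets by
\begin{equation}\label{eq:delta}
 \delta(D,D')=\E_s\,\TV\bigl(\law(M\,|\,sD),\,\law(M\,|\,sD')\bigr),
\end{equation}
where $s$ is uniform and $\TV$ is total variation distance. The average over $s$ excludes learners that have the answer built in.

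For MLPs the average does nothing. Suppose the first-layer weights are initialized as independent centered Gaussians of equal variance. Stochastic gradient descent (SGD), with or without momentum and weight decay, is then equivariant under all orthogonal maps of the inputs. Adam is equivariant under signed permutations of the pixels~\cite{ng,li,abbe}. In both cases, flipping a pixel only flips one column of the first weight matrix, in distribution. Thus $\delta$ is the total variation distance between the laws of \emph{all the trained weights} on $D$ and on $D'$. If $\delta$ is small, no examination of the trained network can tell which dataset was used.

\section{Analytical treatment}\label{sec:analytics}

\subsection{The capacity law}

We say that $D$ and $D'$ \emph{agree below order $k$} if, in each class, they give the same expectation to every polynomial of degree less than $k$. Define
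\begin{equation}\label{eq:Lambda}
\begin{split}
 \Lambda_k=N\theta^k\Bigl[&\min\Bigl\{1,\frac{P}{Nd}\Bigr\}\\
 &+\sum_{j=0}^{k}q^{\,k-j}\min\Bigl\{1,\frac{P}{d^{\,j}}\Bigr\}\Bigr].
\end{split}
\end{equation}

\begin{theorem}[Capacity law]\label{thm:law}
Let $k\ge2$, and let $D$ and $D'$ agree below order $k$. Every learner satisfies
\begin{equation}\label{eq:unrestricted}
 \delta(D,D')^2\le KN\theta^k .
\end{equation}
Every learner of capacity $P\ge d$ satisfies
\begin{equation}\label{eq:law}
 \delta(D,D')^2\le K\bigl(\ell^k\Lambda_k+N\theta^k/d\bigr).
\end{equation}
\end{theorem}

Equation~\eqref{eq:unrestricted} is the familiar moment-matching bound~\cite{bandeira,wu}. The new content is Eq.~\eqref{eq:law}. Its last term vanishes whenever $\Lambda_k$ does. Indeed, if $q=1$ that term is at most $\Lambda_k$. If $q<1$ it is at most $\min\{q,N\theta^k\}$, and hence at most $\Lambda_k^{1/(k+1)}$.

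The law cannot be improved beyond logarithmic factors.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $k\ge2$. Suppose $d\ge K$, $P\ge d$, and $\Lambda_k\ge K$, with $K$ sufficiently large. Then there are two-class datasets $D,D'$ that agree below order $k$, and a learner of capacity $KP\ell$, such that $\delta(D,D')\ge0.9$. More precisely, one clean image has opposite labels in $D$ and $D'$, and the learner classifies it correctly with probability at least $0.95$ under both.
\end{theorem}

Each term of Eq.~\eqref{eq:Lambda} describes a way to spend the capacity. The prefactor $N\theta^k$ is the signal-to-noise ratio of the empirical $k$-th moment tensor in the direction of a clean test image. That direction is unknown during training. The learner can store $P/d$ raw examples and evaluate the moment at test time, which gives the first term. Alternatively, it can contract $k-j$ indices of the tensor with the empirical centroid, at a cost of $q$ per index, and store $P$ of the remaining $d^{\,j}$ entries. This gives term $j$ of the sum. Theorem~\ref{thm:law} says that no training procedure does substantially better than the best of these $k+2$ strategies.

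\subsection{The centroid regime}

Let $\bar x^y$ be the mean of $D_y$, and let $\bar D$ be the dataset in which class $y$ consists of the single image $\bar x^y$. The datasets $D$ and $\bar D$ agree below order two. For $k=2$ the last term of Eq.~\eqref{eq:law} is at most $\Lambda_2$, and we obtain the following.

\begin{corollary}\label{cor:centroid}
For every dataset and every learner of capacity $P\ge d$,
\begin{equation}\label{eq:centroid}
 \delta(D,\bar D)^2\le K\ell^2N\theta^2\Bigl[N\eps^2+\frac{P}{d\min\{N,d\}}\Bigr].
\end{equation}
Without any bound on the capacity, $\delta(D,\bar D)^2\le KN\theta^2$.
\end{corollary}

To see the scales involved, take $\eps=d^{-3/4}$ and ignore logarithms. Centroids become useful at $N\sim d^{1/2}$, and covariances become detectable at $N\sim d$. Nevertheless, a network with at most $d^{7/4}$ finite-precision weights depends only on the centroids until $N\sim d^{5/4}$. The same holds for a Gibbs-sampled network of \emph{any} width at fixed temperature. In that case $P=O(N+d)$, and the right side of Eq.~\eqref{eq:centroid} is at most
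\begin{equation}
 K_\beta\,\ell^2\bigl[N^2\eps^6d^2+\eps^4(N+d)^2\bigr],
\end{equation}
where $K_\beta$ depends on $\beta\mathcal E_0$.

\subsection{The decision rule}

We now specialize to models that are functions $f:\R^d\to\R^C$. A learner is \emph{equivariant} under an orthogonal map $O$ if training on $\{Oz_\alpha\}$ and evaluating at $Ox$ gives the same law as training on $\{z_\alpha\}$ and evaluating at $x$. We consider two cases:
\begin{enumerate}
\item[(a)] the learner is equivariant under all orthogonal maps, as for SGD, and the test image satisfies $|x_*|^2=d$;
\item[(b)] the learner is equivariant under signed permutations, as for Adam, and $x_*\in\{\pm1\}^d$.
\end{enumerate}
Define the centroid scores
\begin{equation}\label{eq:scores}
 \sigma_y=\sqrt{\frac{\eps^2dN}{C}}\;\frac{x_*\cdot\bar x^y}{d},\qquad y=1,\dots,C .
\end{equation}

\begin{theorem}[Decision rule]\label{thm:rule}
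In either case there is a randomized map $\Psi:\R^C\to\R^C$, depending only on the learner and on $(N,d,C)$, such that
\begin{equation}\label{eq:rule}
 \TV\bigl(\law f(x_*),\ \law\Psi(\sigma+g)\bigr)\le\Delta,
\end{equation}
where $g\sim\mathcal N(0,\mathbf I_C)$ and
\begin{equation}
 \Delta=\delta(D,\bar D)+KN\eps^2\sqrt d .
\end{equation}
In case (a), moreover, for every $N$, two test images with the same scores have output laws within distance $2\delta(D,\bar D)$.
\end{theorem}

The map $\Psi$ is determined by training the network on pure noise. The dataset, the signal strength, and the test image enter only through $\sigma$. The squared prefactor in Eq.~\eqref{eq:scores} is the signal-to-noise ratio found in Ref.~\cite{source}. The crossover from chance to useful accuracy occurs where $N\theta$ is of order one. There $\Delta=O(N^{-1/2}+d^{-1/2})$, with no assumption on the capacity.

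Suppose also that the learner is \emph{class symmetric}, meaning that renaming the classes permutes the logits in law. Let $p_y$ be the probability that the trained network assigns $x_*$ to class $y$, with ties broken at random. Let $\Phi$ be the standard normal distribution function.

\begin{corollary}\label{cor:linear}
For a class-symmetric learner in case (a) or (b),
\begin{equation}\label{eq:ceiling}
 |p_y-p_{y'}|\le2\Phi\Bigl(\frac{|\sigma_y-\sigma_{y'}|}{\sqrt2}\Bigr)-1+2\Delta .
\end{equation}
Furthermore, there is a number $B\in[-1,1]$, depending only on the learner and on $(N,d,C)$, such that
\begin{equation}\label{eq:linear}
 \Bigl|p_y-\frac1C-B\Bigl(\sigma_y-\frac1C\sum_{y'}\sigma_{y'}\Bigr)\Bigr|\le KN\theta .
\end{equation}
\end{corollary}

Equation~\eqref{eq:linear} is the centered centroid response of Ref.~\cite{source}, now for arbitrary MLPs. The scores are of order $\sqrt{N\theta}$, so the error is of second order, with a constant that is independent of the network. For two classes, the rule $\arg\max_y(\sigma_y+g_y)$ attains the bound in Eq.~\eqref{eq:ceiling} with $\Delta=0$. Up to the error $\Delta$, therefore, no network separates two classes more reliably than the noisy centroid rule.

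\subsection{Origin of the law}

We outline the proof of Eq.~\eqref{eq:law}, which is given in Appendix~\ref{app:law}. Interpolating between $D'$ and $D$, we write the response of any observable $F(M,s)$ as a correlation $\E[FS]$. Because the low moments agree, $S$ contains only Hermite polynomials of degree at least $k$ in the noise. Its variance is of order $N\theta^k$.

The difficulty is that the data carry information about $s$, typically much more than one nat, so $M$ and $s$ are far from independent. We remove this dependence by conditioning on the clean images and on one projection of each pixel column of $Z$. The signs $s_i$ then become independent of each other and of the remaining noise, with squared biases of order $q$.

Next we expand $S$ about these biases. Each index that is contracted with a bias costs a factor $q$ in variance. The other $j$ indices form a tensor with $d^{\,j}$ entries, with which the model must be correlated. A chain-rule argument shows that $P$ nats capture at most a fraction $P/d^{\,j}+P/Nd$ of that tensor, up to logarithms. Summing over $j$ gives Eq.~\eqref{eq:Lambda}.

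\subsection{Other corruption models}\label{sec:other}

The results transfer to three further settings, as shown in Appendix~\ref{app:other}. In the first two, a bound on the number of stored bits serves as the capacity.

\emph{Replacement noise.} Suppose images are binary and each pixel is replaced by a random sign with probability $p$. Theorem~\ref{thm:law} and case (b) of Theorem~\ref{thm:rule} hold with $\eps$ defined by $2\Phi(\eps)-1=1-p$.

\emph{Smooth additive noise.} Suppose the noise has a symmetric density $\varphi$ with $|\varphi^{(r)}|\le K_r\varphi$ for all $r$, as for logistic or Student noise. Suppose also that $N\le d^A$ for a fixed $A$. The same statements hold with $\eps$ replaced by $K\sqrt\ell\,\eps$ and an additional error $O(1/d)$. The constants now depend on $\varphi$ and $A$.

\emph{Fixed training sets.} Suppose $N$ given images are each corrupted once and presented in random order within each class. The upper bounds hold with $D$ equal to their empirical distribution and an additional error $K\sqrt{C\theta\ell}$ in total variation. The $\bar x^y$ are then the empirical centroids of the clean training set.

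\section{Discussion and outlook}\label{sec:discussion}

The reduction to centroids does not rely on linearized training. Under heavy corruption a learner cannot tell which directions will matter at test time. It can keep the centroids in every direction using $Cd$ numbers, whereas keeping a higher moment in every direction is expensive. The capacity law measures this expense at each order. For example, take $N$ to be a large constant times $\theta^{-k}$, the smallest sample size at which $k$-th moments are usable, and suppose $q\ll\ell^{-k}$. Then any model that uses those moments must retain, up to logarithms, as much information as the smaller of the full training set and the full moment tensor.

Several limitations remain. First, Theorem~\ref{thm:rule} fixes the arguments of the decision rule but not its shape. Even the sign of $B$ cannot follow from our hypotheses, since negating the logits of a two-class network reverses it. Second, Theorem~\ref{thm:sharp} concerns the worst case over datasets and learners, and a particular network may stay in the centroid regime longer. Third, convolutional networks are not equivariant under pixelwise sign flips, so Theorem~\ref{thm:law} describes them only on average over $s$. Fourth, we do not treat continuous replacement noise, where an unrestricted learner may recognize surviving pixels from their exact values. Finally, the constants are not optimized, and we make no quantitative claim at the dimensions of MNIST.

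The first limitation suggests a concrete next step. By Theorem~\ref{thm:rule}, everything that distinguishes one architecture or optimizer from another in the crossover regime is contained in the map $\Psi$. This map can be studied on pure noise with no reference to any dataset. It would be valuable to find conditions on the training dynamics under which it is monotone.

\appendix
\onecolumngrid

\section{Proof of the capacity law}\label{app:law}

For a matrix $W$, we write $w_\alpha$ for row $\alpha$ and $W_i$ for column $i$. For a set $I$ of columns, $w_{\alpha,I}=\prod_{i\in I}w_{\alpha i}$. We use the same product notation for other vectors. Mutual information is denoted by $\MI$, and $\|\cdot\|$ is the operator norm.

\subsection{Standard inequalities}

We use the following three facts.

(F1) If $Y_\alpha$ are independent positive semidefinite matrices of dimension $m$, then~\cite{tropp}
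\begin{equation}
 \E\Bigl\|\sum_\alpha Y_\alpha\Bigr\|\le2\Bigl\|\sum_\alpha\E Y_\alpha\Bigr\|+K\log(2m)\,\E\max_\alpha\|Y_\alpha\| .
\end{equation}

(F2) For a standard Gaussian vector $w$ and $r\ge2$, hypercontractivity~\cite{odonnell} gives
\begin{equation}
 \Bigl\|\sum_Ha_Hw_H\Bigr\|_{L^r}^2\le\sum_Hr^{|H|}a_H^2 .
\end{equation}

(F3) A distribution with mean $a$ has relative entropy at least $|a|^2/2$ with respect to the standard Gaussian. This follows from the variational formula for relative entropy, applied to a linear function.

\subsection{What a model can retain about a moment tensor}

The next lemma bounds a correlation by a mutual information, in the spirit of Refs.~\cite{russo,barnes}. A direct tail bound on a degree-$j$ polynomial would produce the $j$-th power of the information. Revealing the columns one at a time gives the first power.

\begin{lemma}\label{lem:storage}
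Let $W$ be a standard Gaussian matrix with $N$ rows and at most $d$ columns, and let $M$ be any random variable. Fix $j\ge1$. Let $B_{\alpha,I}$ be numbers with $|B_{\alpha,I}|\le b$, indexed by rows $\alpha$ and sets $I$ of $j$ columns. Let $F_I$ be functions with $\sum_IF_I(M)^2\le1$. Then, with an absolute constant $K$,
\begin{equation}\label{eq:storage}
 \Bigl|\E\sum_IF_I(M)\sum_\alpha B_{\alpha,I}\,w_{\alpha,I}\Bigr|^2
 \le b^2\min\bigl\{Nd^{\,j},\ (K\ell)^j(N+d^{\,j-1})\,\MI(M;W)\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from the Cauchy--Schwarz inequality, because the monomials $w_{\alpha,I}$ are orthonormal.

For the second, group the sets $I$ by their largest element $i$. Let $V_i$ be the matrix with entries $B_{\alpha,I}w_{\alpha,I\setminus i}$, whose rows are indexed by $\alpha$ and whose columns are indexed by the sets with $\max I=i$. Let $G_i\in\R^N$ be the result of applying $V_i$ to the vector $(F_I(M))_{\max I=i}$. The sum in Eq.~\eqref{eq:storage} equals $\sum_iG_i\cdot W_i$. Each $G_i$ is a function of $M$ and the earlier columns $W_{<i}$, and $\sum_i|G_i|^2\le\max_i\|V_i\|^2$. Therefore
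\begin{equation}\label{eq:chain}
 \Bigl|\E\sum_iG_i\cdot W_i\Bigr|^2
 \le\E\max_i\|V_i\|^2\;\sum_i\E\bigl|\E[W_i\,|\,M,W_{<i}]\bigr|^2 .
\end{equation}
By (F3), the independence of the columns, and the chain rule, the last sum is at most $2\sum_i\MI(W_i;M\,|\,W_{<i})=2\MI(M;W)$.

It remains to bound the norms. Let $v_{\alpha i}$ be row $\alpha$ of $V_i$, and let $Y_\alpha$ be the block-diagonal matrix with blocks $v_{\alpha i}v_{\alpha i}^{\mathrm T}$. Then $\max_i\|V_i\|^2=\|\sum_\alpha Y_\alpha\|$. The $Y_\alpha$ are independent and have dimension at most $d^{\,j}$. With $m=j-1$, they satisfy
\begin{equation}
 \E Y_\alpha\preceq b^2\mathbf I,\qquad \|Y_\alpha\|\le b^2|w_\alpha|^{2m}/m!\,.
\end{equation}
For $m\ge1$ take $r=m\lceil\ell\rceil$. Since $\E|w_\alpha|^{2r}\le(d+2r)^r$,
\begin{equation}
 \frac{\E\max_\alpha|w_\alpha|^{2m}}{m!}\le\frac{N^{m/r}(d+2r)^m}{m!}\le\frac{e\,(5m\ell d)^m}{m!}\le e\,(5e\ell d)^m .
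\end{equation}
The final bound also holds for $m=0$. Now (F1) gives $\E\max_i\|V_i\|^2\le b^2(K\ell)^j(N+d^{\,j-1})$. Substituting into Eq.~\eqref{eq:chain} completes the proof.
\end{proof}

\subsection{The response as a correlation}

Let $D^\tau=(1-\tau)D'+\tau D$ for $\tau\in[0,1]$. Draw $X$ from $D^\tau$, draw $s$ uniformly, and set
\begin{equation}
 Z_i=s_i(\eps X_i+\xi_i),
\end{equation}
where $X_i$ and $\xi_i$ denote columns. This is a corrupted sample of $sD^\tau$. We have
\begin{equation}
 2\delta(D,D')=\sup_F\bigl|\E_1F(M,s)-\E_0F(M,s)\bigr|,
\end{equation}
where the supremum is over $|F|\le1$ and the subscript is the value of $\tau$. It therefore suffices to bound $\partial_\tau\E_\tau F$ uniformly in $\tau$ and $F$.

Replacing the image $x_\alpha$ by $x$ has the same effect as shifting row $\alpha$ of the noise by $a=\eps(x-x_\alpha)$. This shift multiplies the noise density by
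\begin{equation}
 e^{a\cdot\xi_\alpha-|a|^2/2}=\sum_{\mathbf m\in\mathbb N^d}\frac{a^{\mathbf m}}{\mathbf m!}\,\mathrm{He}_{\mathbf m}(\xi_\alpha),
\end{equation}
where the $\mathrm{He}_{\mathbf m}$ are the orthogonal Hermite polynomials, with squared norm $\mathbf m!$. Differentiating the product law of the images, we obtain $\partial_\tau\E_\tau F=\E_\tau[FS]$, with
\begin{equation}\label{eq:score}
 S=\sum_\alpha\sum_{\mathbf m}\frac{A_{\alpha,\mathbf m}}{\mathbf m!}\,\mathrm{He}_{\mathbf m}(\xi_\alpha),
 \qquad
 A_{\alpha,\mathbf m}=\eps^{|\mathbf m|}\int(x-x_\alpha)^{\mathbf m}\,(D_{y_\alpha}-D'_{y_\alpha})(dx).
\end{equation}
The coefficients depend on $X$. Agreement below order $k$ and boundedness of the pixels give
\begin{equation}\label{eq:coeff}
 A_{\alpha,\mathbf m}=0\quad\text{for }|\mathbf m|<k,\qquad |A_{\alpha,\mathbf m}|\le2(2\eps)^{|\mathbf m|}.
\end{equation}
These are the only properties of the datasets that we use below. Since $\sum_{|\mathbf m|=r}1/\mathbf m!=d^{\,r}/r!$,
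\begin{equation}
 \E S^2\le4N\sum_{r\ge k}\frac{(4\theta)^r}{r!}\le KN\theta^k .
\end{equation}
This proves Eq.~\eqref{eq:unrestricted}.

Among multi-indices of degree $r$, those with some entry larger than one contribute at most $r^2d^{\,r-1}/r!$ to $\sum1/\mathbf m!$. Discarding them leaves the multilinear part
\begin{equation}\label{eq:S1}
 S_1(\xi)=\sum_\alpha\sum_{|J|\ge k}A_{\alpha,J}\,\xi_{\alpha,J},
 \qquad \E(S-S_1)^2\le KN\theta^k/d ,
\end{equation}
where $J$ ranges over sets of pixels.

\subsection{Separating the signs from the noise}

Let $e_i=X_i/|X_i|\in\R^N$, choosing any fixed unit vector if $X_i=0$. Let $\gamma_1,\dots,\gamma_d$ be fresh standard Gaussians, and define
\begin{equation}
 t_i=e_i\cdot Z_i,\qquad W_i=Z_i+(\gamma_i-t_i)\,e_i .
\end{equation}
The part of $Z_i$ orthogonal to $e_i$ is pure symmetric noise. Hence $W$ is a standard Gaussian matrix independent of $(X,s,t)$. Moreover, $Z$ is a function of $W$ and $\mathcal G=(X,t)$.

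It follows that, given $\mathcal G$, the vector $s$ is independent of the pair $(W,M)$. Given $X$ and $s$, the $t_i$ are independent unit-variance Gaussians with means $\eps s_i|X_i|$. Thus, given $\mathcal G$, the signs are independent with means
\begin{equation}
 \mu_i=\tanh(\eps|X_i|t_i),\qquad |\mu_i|\le\min\{1,\eps\sqrt N|t_i|\}.
\end{equation}
Put $\rho=\eps^2\sum_i\mu_i^2\le\theta$. When $N\eps^2\le1$, the moments of $t_i$ are bounded, so $\E\mu_i^{2h}\le Kq^h$ for $h\le k$. When $N\eps^2>1$, this bound is trivial. By Jensen's inequality,
\begin{equation}\label{eq:rho}
 \E\rho^h\le K(\theta q)^h,\qquad 0\le h\le k .
\end{equation}

Let $\xi'$ be the matrix with columns $s_iW_i$. Given $X$, the matrices $\xi$ and $\xi'$ are standard Gaussian. They differ only in that the component of column $i$ along $e_i$ has been resampled, for every $i$. The Gaussian Poincar\'e inequality in these $d$ components gives
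\begin{equation}\label{eq:resample}
 \E\bigl(S_1(\xi)-S_1(\xi')\bigr)^2
 \le2\sum_i\E\Bigl(\sum_\alpha e_{i\alpha}\,\partial_{\alpha i}S_1\Bigr)^2
 =2\,\E\sum_{i,\alpha}e_{i\alpha}^2\sum_{J\ni i}A_{\alpha,J}^2\le K\theta^k .
\end{equation}
The cross terms vanish because, given $X$ and for $k\ge2$, the derivative $\partial_{\alpha i}S_1$ is a mean-zero function of row $\alpha$. Since $P\ge d$, we have $\theta^k\le\Lambda_k$. It remains to bound $\E[FS_1(\xi')]$.

\subsection{Expansion about the biases}

Because $\ell^k\Lambda_k\ge(\ell\theta)^k$, Eq.~\eqref{eq:law} is trivial unless $\ell\theta$ is smaller than any constant that we choose. For now, assume $\ell\theta\le1$.

Given $\mathcal G$, the functions $\chi_I(s)=\prod_{i\in I}(s_i-\mu_i)$ are orthogonal and have norm at most one. Writing $s_i=\mu_i+(s_i-\mu_i)$ gives
\begin{equation}
 S_1(\xi')=\sum_I\chi_I(s)\,T_I,\qquad
 T_I=\sum_\alpha\sum_{H\cap I=\emptyset}A_{\alpha,I\cup H}\,\mu_H\,w_{\alpha,H}\,w_{\alpha,I}.
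\end{equation}
Set $F_I=\E[F(M,s)\chi_I(s)\,|\,\mathcal G,M]$. Bessel's inequality gives $\sum_IF_I^2\le1$. By the conditional independence of $s$ and $(W,M)$,
\begin{equation}
 \E[FS_1(\xi')]=\sum_{j\ge0}R_j,\qquad R_j=\E\sum_{|I|=j}F_IT_I .
\end{equation}
We will use the elementary bound $\sum_{|H|=h}\mu_H^2\le|\mu|^{2h}/h!$. For $j=0$, together with Eqs.~\eqref{eq:coeff} and~\eqref{eq:rho}, it gives
\begin{equation}\label{eq:R0}
 R_0^2\le\E T_\emptyset^2\le4N\,\E\sum_{h\ge k}\frac{(4\rho)^h}{h!}\le KN\theta^kq^k\le K\Lambda_k .
\end{equation}

For $j\ge1$ we use the standard device of decoupling by a random partition~\cite{delapena}. Let $U$ be a uniformly random set of pixels, independent of everything else. For disjoint $I$ and $H$, the event $\{I\subset U,\ H\subset U^c\}$ has probability $2^{-|I|-|H|}$. Hence
\begin{equation}
 T_I=\E_U\Bigl[\mathbf 1_{I\subset U}\sum_\alpha B_{\alpha,I}\,w_{\alpha,I}\Bigr],\qquad
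 B_{\alpha,I}=\sum_{H\subset U^c}2^{|I|+|H|}A_{\alpha,I\cup H}\,\mu_H\,w_{\alpha,H}.
\end{equation}
Let $b_j$ be the maximum of $|B_{\alpha,I}|$ over all $\alpha$ and all $I\subset U$ of size $j$, or zero if there is no such $I$. Let $h_0=\max\{k-j,0\}$. Conditionally on $(\mathcal G,U)$, fact (F2) with $r=2\ell$ gives
\begin{equation}
 \|B_{\alpha,I}\|_{L^{2\ell}}^2\le4(16\eps^2)^j\sum_{h\ge h_0}\frac{(32\ell\rho)^h}{h!}
 \le4e^{32}(16\eps^2)^j(32\ell\rho)^{h_0}.
\end{equation}
The maximum is over at most $Nd^{\,j}$ variables, and $(Nd^{\,j})^{1/\ell}\le e^j$. Bounding the maximum by the $2\ell$-th moments and then using Eq.~\eqref{eq:rho}, we find
\begin{equation}\label{eq:bj}
 \E b_j^2\le(K\eps^2)^j(\ell\theta q)^{h_0}.
\end{equation}

Now condition on $\mathcal F=(\mathcal G,U,W_{U^c})$. The coefficients $B_{\alpha,I}$ become constants, each $F_I$ becomes a function of $M$, and $W_U$ remains standard Gaussian. The law of $M$ given $(\mathcal F,W_U)$ depends only on $Z$, so Eq.~\eqref{eq:capacity} yields
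\begin{equation}
 \MI(M;W_U\,|\,\mathcal F)\le\E\,\KL\bigl(\law(M\,|\,Z)\,\|\,Q\bigr)\le P .
\end{equation}
Apply Lemma~\ref{lem:storage} conditionally, and average over $\mathcal F$ using the Cauchy--Schwarz inequality. This gives
\begin{equation}
 R_j^2\le\E b_j^2\,\min\bigl\{Nd^{\,j},\,(K\ell)^j(N+d^{\,j-1})P\bigr\}.
\end{equation}
Substituting Eq.~\eqref{eq:bj}, we obtain, for a constant $K_1$ that depends only on $k$,
\begin{equation}
 R_j^2\le(K_1\ell\theta)^j\,N\,(\ell\theta q)^{h_0}\min\Bigl\{1,\frac{P}{d^{\,j}}+\frac{P}{Nd}\Bigr\}.
\end{equation}
For $1\le j\le k$, the right side is at most $K\ell^k\Lambda_k$. For $j>k$, it is at most $K(K_1\ell\theta)^{j-k}\ell^k\Lambda_k$. As noted above, we may assume $K_1\ell\theta\le1/4$. The series then converges geometrically, and
\begin{equation}
 \bigl|\E[FS_1(\xi')]\bigr|\le\sum_j|R_j|\le K(\ell^k\Lambda_k)^{1/2}.
\end{equation}
Adding the errors in Eqs.~\eqref{eq:S1} and~\eqref{eq:resample} and integrating over $\tau$ proves Eq.~\eqref{eq:law}.\qed

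\section{Learners that attain the threshold}\label{app:sharp}

\subsection{The datasets}

Let $u$ be a $\mathrm{Binomial}(k,1/2)$ variable divided by $k$. Let $\nu_1$ and $\nu_2$ be its laws conditioned on $k-ku$ being even and odd, respectively. Up to a constant factor, $\nu_1-\nu_2$ is a $k$-th finite difference. The two laws therefore have the same moments below order $k$, and in particular both have mean $1/2$. Their $k$-th moments satisfy
\begin{equation}
 \E_{\nu_1}u^k-\E_{\nu_2}u^k=2^{1-k}k!/k^k>0 .
\end{equation}
In $D$, an image of class $y$ is $u\,(1,\dots,1)$ with $u\sim\nu_y$. In $D'$ the two classes are exchanged. These datasets agree below order $k$. After the sign flip, the clean image $x_*=s$ belongs only to class $1$ of $sD$ and only to class $2$ of $sD'$. If a learner labels it correctly with probability at least $0.95$ in both cases, then $\delta(D,D')\ge0.9$.

\subsection{The statistic}

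Choose $k$ disjoint blocks of $m=\lfloor d/k\rfloor$ pixels. Let $v_r$ be a unit vector supported in block $r$, and put $\beta_r=\eps\,v_r\cdot s$, so that $|\beta_r|\le1$. Take $n'$ examples from each class, independent of the $v_r$, and define
\begin{equation}
 T_y=\sum_{\alpha:\,y_\alpha=y}\ \prod_{r=1}^kv_r\cdot z_\alpha .
\end{equation}
Here $v_r\cdot z_\alpha=\beta_ru_\alpha+g_{\alpha r}$, with independent standard Gaussians $g_{\alpha r}$. Thus $T_y$ has mean $n'\,\E[u^k]\prod_r\beta_r$, where $u$ is the amplitude in class $y$, and variance at most $2^kn'$. Suppose that
\begin{equation}\label{eq:detect}
 \beta_r>0\ \text{ for all }r,\qquad n'\prod_r\beta_r^2\ge K' ,
\end{equation}
for a large constant $K'$. By Chebyshev's inequality, with probability at least $0.99$ the class with amplitude law $\nu_1$ has the larger $T_y$, by a margin greater than $2$. The learner assigns $x_*$ to the class with the larger value.

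\subsection{What is stored}

If $\Lambda_k$ is large, then one of the $k+2$ terms in Eq.~\eqref{eq:Lambda} is large. Both $N$ and $N\theta$ are then large as well.

\emph{The first term is large.} Store $n'=\min\{N/2,\lfloor P/d\rfloor\}$ examples from each class. At test time, let $v_r$ be the normalized restriction of $x_*=s$ to block $r$. Then $\beta_r^2=\eps^2m\ge c\theta$, and
\begin{equation}
 n'\prod_r\beta_r^2\ge cN\theta^k\min\{1,P/Nd\}.
\end{equation}

\emph{Term $j$ of the sum is large.} Set aside $\lfloor N/4\rfloor$ examples from each class, $N'$ in total, and use the remaining examples in $T_y$.

For $r>j$, let $v_r$ be the pixelwise sign of the sum of the set-aside examples, restricted to block $r$ and normalized. With probability at least $0.99$, their amplitudes sum to at least $N'/4$. Given such amplitudes, the products of these signs with the corresponding $s_i$ are independent, with mean at least $2\Phi(\eps\sqrt{N'}/4)-1\ge c\sqrt q$. Since $mq\ge c\min\{d,N\theta\}$ is large, Chebyshev's inequality gives $\beta_r\ge c\sqrt{\theta q}$ for all $r>j$, with probability at least $0.99$.

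For $r\le j$, let $v_r$ be the normalized restriction of $x_*$ to the first $b=\min\{m,\lfloor P^{1/j}\rfloor\}$ pixels of block $r$. Then $\beta_r=\eps\sqrt b$. The learner stores the numbers
\begin{equation}
 \sum_{\alpha:\,y_\alpha=y}z_{\alpha i_1}\cdots z_{\alpha i_j}\prod_{r>j}v_r\cdot z_\alpha ,
\end{equation}
where $i_r$ ranges over those $b$ pixels of block $r$. For $j=0$ these are just $T_1$ and $T_2$. The stored numbers and $x_*$ determine $T_y$, and
\begin{equation}
 n'\prod_r\beta_r^2\ge cN\theta^kq^{k-j}\min\{1,P/d^{\,j}\}.
\end{equation}

In both cases Eq.~\eqref{eq:detect} holds, and at most $2P$ real numbers are stored. With probability at least $0.99$, all of them are bounded by a fixed power of $Nd$. Clip them at that level and round them to a sufficiently small inverse power of $Nd$. Each $T_y$ then changes by at most $1$, and each number takes $K\ell$ bits. The capacity is at most $KP\ell$, and the total failure probability is at most $0.04$. This proves Theorem~\ref{thm:sharp}.\qed

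\section{Derivation of the decision rule}\label{app:rule}

\subsection{Proof of Theorem~\ref{thm:rule}}

For every $s$, equivariance says that $f(x_*)$ trained on $D$ has the law of $f(s\circ x_*)$ trained on $sD$, where $\circ$ is the pixelwise product. Replacing $D$ by $\bar D$ therefore changes the law of $f(x_*)$ by at most $\delta(D,\bar D)$. From now on we train on $\bar D$.

Suppose two test images have the same norm and the same scores. Then some orthogonal map fixes all the centroids and takes one image to the other. This map preserves the law of the training set, which proves the last assertion of the theorem.

To prove Eq.~\eqref{eq:rule}, let $c_y=n^{-1/2}\sum_{\alpha:y_\alpha=y}z_\alpha$. These vectors are independent, with $c_y\sim\mathcal N(\eps\sqrt n\,\bar x^y,\mathbf I)$. The deviations of the examples from their empirical class means are independent of the $c_y$. Their law is the same as for pure noise, and it is invariant under orthogonal maps. Decompose
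\begin{equation}
 c_y=u_y\,x_*/\sqrt d+c_y^\perp,\qquad c_y^\perp\perp x_* .
\end{equation}
Then $u=\sigma+g$. Independently, $c_y^\perp$ is a unit-covariance Gaussian on $x_*^\perp$, whose mean $a_y$ is the projection of $\eps\sqrt n\,\bar x^y$.

Let $O$ be a uniformly random rotation fixing $x_*$ in case (a), or a uniformly random signed permutation fixing $x_*$ in case (b). Applying $O$ to the training set changes neither $u$, nor the law of the deviations, nor the law of $f(x_*)$. It turns the law of $(c_y^\perp)_y$ into a Gaussian mixture. The $\chi^2$ divergence of this mixture from the centered Gaussian is
\begin{equation}
 \chi^2=\E_O\,e^{\psi(O)}-1,\qquad \psi(O)=\sum_ya_y\cdot Oa_y .
\end{equation}
In both cases $\E O$ vanishes on $x_*^\perp$, so $\E\psi=0$.

We use two classical concentration inequalities~\cite{milman}. A centered function on $SO(d-1)$ that is $\lambda$-Lipschitz in the Frobenius norm satisfies $\E e^\psi\le e^{K\lambda^2/d}$. A centered function of a random permutation of $d$ elements that changes by at most $\lambda$ under a transposition satisfies $\E e^\psi\le e^{K\lambda^2d}$.

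In case (a), the Lipschitz constant is at most $\sum_y|a_y|^2\le N\eps^2d$. In case (b), the group is conjugate by a sign flip to the group of pixel permutations. The entries of $a_y$ are at most $2\eps\sqrt n$ in absolute value, so a transposition changes $\psi$ by at most $16N\eps^2$. In both cases
\begin{equation}
 \chi^2\le e^{KN^2\eps^4d}-1 .
\end{equation}
Hence setting all $a_y$ to zero costs at most $KN\eps^2\sqrt d$ in total variation.

After this replacement, the training set given $u$ is pure noise conditioned on its scores being $u$. Define $\Psi(u)$ to be the output $f(x_*)$ of the learner on such a training set. The symmetry group acts transitively on the allowed test images, so $\Psi$ does not depend on $x_*$. This proves Eq.~\eqref{eq:rule}.\qed

\subsection{Proof of Corollary~\ref{cor:linear}}

Let $\phi_y(u)$ be the probability that $\Psi(u)$ selects class $y$, and let $h_y(\sigma)=\E\,\phi_y(\sigma+g)$. Then $|p_y-h_y(\sigma)|\le\Delta$.

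Let $\sigma'$ be $\sigma$ with entries $y$ and $y'$ exchanged. Class symmetry gives $h_{y'}(\sigma)=h_y(\sigma')$. Therefore $|h_y(\sigma)-h_{y'}(\sigma)|$ is at most the total variation distance between $\mathcal N(\sigma,\mathbf I)$ and $\mathcal N(\sigma',\mathbf I)$. That distance is $2\Phi(|\sigma_y-\sigma_{y'}|/\sqrt2)-1$, which proves Eq.~\eqref{eq:ceiling}.

Since $h_y$ is the Gaussian smoothing of a function with values in $[0,1]$, its second directional derivatives are bounded by an absolute constant. By symmetry, $h_y(0)=1/C$, and $\partial_{y'}h_y(0)$ depends only on whether $y'=y$. Together with $\sum_yh_y=1$, this gives
\begin{equation}
 h_y(\sigma)=\frac1C+B\Bigl(\sigma_y-\frac1C\sum_{y'}\sigma_{y'}\Bigr)+O(|\sigma|^2),
 \qquad B=\E[\phi_1(g)(g_1-g_2)].
\end{equation}
Here $|B|\le\E(g_1-g_2)_+\le1$. Finally, $|\sigma|^2\le N\theta$, and Eq.~\eqref{eq:unrestricted} gives $\Delta\le K\sqrt N\theta+KN\theta/\sqrt d\le KN\theta$. This proves Eq.~\eqref{eq:linear}.\qed

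\section{Other noise models and fixed training sets}\label{app:other}

For the two noise models, we simulate the given noise from Eq.~\eqref{eq:noise} by a pixelwise randomized map that commutes with sign changes. Composing a learner with such a map preserves both its number of stored bits and its equivariance under signed permutations.

\subsection{Replacement noise}

For $x_i=\pm1$, the variable $\mathrm{sign}(\eps x_i+\xi_i)$ equals $x_i$ with probability $\Phi(\eps)$. This is exactly replacement noise with $1-p=2\Phi(\eps)-1$. Under the same map, $\bar D$ produces independent binary pixels with means $2\Phi(\eps\bar x^y_i)-1$. These again depend only on the centroids.

\subsection{Smooth additive noise}

We use the signed-kernel method of Ref.~\cite{lou}. Let $\eps'=K\sqrt\ell\,\eps$, assume $\eps'^2d\le1$, and put $\eta=\eps/\eps'$ and $R=\lceil2A+4\rceil$. Given a Gaussian pixel $g\sim\mathcal N(\eps'x,1)$ with $|g|\le10\sqrt\ell$, draw $z$ from the density
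\begin{equation}
 \kappa(z\,|\,g)=\sum_{r<R}\frac{(-\eta)^r}{r!}\,\varphi^{(r)}(z)\,\mathrm{He}_r(g).
\end{equation}
For larger $|g|$, draw $z$ from $\varphi$. The function $\kappa$ integrates to one, and $\kappa(-z\,|-g)=\kappa(z\,|\,g)$. It is nonnegative when $K$ is large, because the terms with $r\ge1$ then sum to at most $\varphi/2$ in absolute value.

Since $\E\,\mathrm{He}_r(g)=(\eps'x)^r$, the average of $\kappa$ without the cutoff is the Taylor polynomial of $\varphi(z-\eps x)$. Its $L^1$ error is $O(\eps^R)$. By the Cauchy--Schwarz inequality, the cutoff adds $O(\Pr[|g|>10\sqrt\ell]^{1/2})=O(e^{-20\ell})$. Summing over the $Nd$ pixels and using $\eps\le d^{-1/2}$ gives a total error $O(1/d)$.

\subsection{Fixed training sets}

Sharper comparisons between permutation mixtures and independent samples are known~\cite{han}, but an elementary one suffices here. Consider one class, with $n$ given images. Let $\pi_x=\mathcal N(\eps x,\mathbf I)$, and let $\bar\pi$ be the average of $\pi_x$ over these images. By convexity of $\chi^2$ in its second argument, $\chi^2(\pi_x\|\bar\pi)\le e^{4\theta}-1$ for each of them.

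Present the images in random order. Given the earlier images, the next corrupted example has a law $\bar\pi_m$, the average of $\pi_x$ over the $m$ images that remain. These form a uniformly random subset. Sampling without replacement has no more variance than sampling with replacement, so
\begin{equation}
 \E\,\KL(\bar\pi_m\|\bar\pi)\le\E\,\chi^2(\bar\pi_m\|\bar\pi)\le\frac{e^{4\theta}-1}{m}.
\end{equation}
By the chain rule and convexity, the corrupted class has relative entropy at most $(e^{4\theta}-1)\sum_{m\le n}1/m\le K\theta\ell$ with respect to $\bar\pi^{\otimes n}$. Summing over classes and applying Pinsker's inequality gives the error $K\sqrt{C\theta\ell}$ stated in Sec.~\ref{sec:other}.

\twocolumngrid

\end{document}
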